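# Domains of attraction and exact speed of degeneracy of EM for multivariate Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

The likelihood of a Gaussian mixture with unconstrained covariance matrices is unbounded, and EM may run into one of its singularities. Such runs are studied in any dimension, for any number of components and any sample not contained in a hyperplane. An explicit threshold separates degenerate runs from the others. On every degenerate run, the smallest covariance eigenvalue obeys $\lambda^+=\exp\{-(h^2+o(1))/(2\lambda)\}$, where $h$ belongs to a finite set determined by the sample. Outside a null set of starting points, a single component leads the collapse, and it converges to the empirical Gaussian of the observations lying in an affine subspace. The contraction theorem of Biernacki and Chrétien extends to collapse onto a hyperplane. It fails in higher codimension when the remaining observations span the space. A replacement criterion, sharp up to constant factors, is proved for a component that dominates the others.

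**Keywords**

Degeneracy, EM algorithm, multivariate Gaussian mixtures, domain of attraction, speed of convergence, minimum volume ellipsoid.

## 1 Introduction

Gaussian mixtures are a standard tool in clustering and density estimation (McLachlan and Peel 2000). They are usually fitted by maximum likelihood through the EM algorithm (Dempster et al. 1977). We consider $K\ge2$ components in $\mathbb R^d$, with density

$$f(x|\theta)=\sum_{k=1}^K p_k\,\phi(x|\mu_k,\Sigma_k).\tag{1}$$

The parameter $\theta$ ranges over the set $\Theta$ on which the proportions $p_k$ are positive with sum one and the matrices $\Sigma_k$ are positive definite. The likelihood $\prod_i f(x_i|\theta)$ of a sample $x_1,\dots,x_n$ is unbounded on $\Theta$ (Kiefer and Wolfowitz 1956, Day 1969).

For $d=1$, Biernacki and Chrétien (2003) proved that EM is contracting near a solution in which a component collapses on an individual $x_{i_0}$. They bounded the updated variance by $\alpha\sigma^{-2}\exp(-\beta/\sigma^2)$, with $\beta=\min_{i\ne i_0}(x_i-x_{i_0})^2/4$. They assume that no other component degenerates at $x_{i_0}$ and that some component does not degenerate at all. They left open the multivariate case and the case of several components at one individual. Ingrassia and Rocci (2011) carried the local analysis over to the multivariate case, with an exponential upper bound on the smallest eigenvalue. To our knowledge, neither the exact speed nor the limit of a multivariate degenerate run has been determined.

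This paper addresses both questions. Unless otherwise stated, we only assume that the sample is not contained in a hyperplane. Repeated observations are allowed.

- Theorem 1 gives a threshold, independent of $K$, such that a run degenerates if and only if it crosses the threshold after its first step. Nothing is assumed on how the components are placed.
- Theorem 2 gives the limit of a component that dominates the others, and locates the boundary of each domain of attraction up to constant factors.
- Theorem 3 extends the contraction theorem of Biernacki and Chrétien to a component that takes at least half of each individual in a hyperplane. It also shows that contraction fails in higher codimension, provided the remaining individuals span $\mathbb R^d$.
- Theorem 4, the main result, gives the exact exponential speed of every degenerate run. For $d=1$, the exact constant is twice the above $\beta$.
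- Theorem 5 shows that, outside a null set of starting points, one component ends up dominating in any degenerate run. If the sample has a density, the constant in the speed is moreover almost surely given by the distance from a hyperplane to the nearest individual outside it.

These results occupy the next section. The last section discusses their consequences and limits, and four lemmas are proved in the appendix.

## 2 EM algorithm near degeneracy

### 2.1 An example

In the plane, take the origin and the three vertices of an equilateral triangle inscribed in the unit circle. Start EM with two spherical components centered at the origin, one of them with a very small variance. By symmetry, both components remain spherical and centered. The results below show that the run degenerates, and that the smallest eigenvalue $\lambda$ and its update $\lambda^+$ satisfy $2\lambda\ln(1/\lambda^+)\to1$.

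The same sample gives other limits. On an open set of starting points, a component collapses on the line through two vertices, and the limit is $1/4$. On another open set, it collapses on the line through the origin and a vertex, and the limit is $3/4$. These two numbers are the squared distances from each line to the nearest individual outside it. The value $1$ comes from the circle through the three vertices. Theorem 4 accounts for all three values.

### 2.2 Domains of attraction

#### 2.2.1 Notations

Let $f_{ik}=p_k\phi(x_i|\mu_k,\Sigma_k)$, $f(x_i)=\sum_kf_{ik}$ and $t_{ik}=f_{ik}/f(x_i)$. A superscript $+$ refers to the next iteration. EM computes

$$p_k^+=\frac1n\sum_it_{ik},\quad w_{ik}^+=\frac{t_{ik}}{np_k^+},\quad \mu_k^+=\sum_iw_{ik}^+x_i,\quad \Sigma_k^+=\sum_iw_{ik}^+(x_i-\mu_k^+)(x_i-\mu_k^+)^T.\tag{2}$$

All the $t_{ik}$ are positive, so every starting point $\theta^{(0)}\in\Theta$ gives an infinite run in $\Theta$. The *current iteration* is always an iteration $s\ge1$, so it comes with weights $w_{ik}$. We often use $t_{ik}\le nw_{ik}^+$.

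A set of individuals is *spanning* if its affine hull is $\mathbb R^d$. A *flat* is the affine hull of a nonempty set of individuals that is not spanning. Let $R$ be the diameter of the sample. Let $\delta>0$ be half the smallest width of a spanning set. Thus, given any hyperplane, each spanning set has a point at distance at least $\delta$ from it. Put $\kappa=R^2/\delta^2\ge4$.

Let $\lambda_k$ be the smallest eigenvalue of $\Sigma_k$, and define

$$q_{ik}=(x_i-\mu_k)^T\Sigma_k^{-1}(x_i-\mu_k),\qquad \rho_k=\min_{S\text{ spanning}}\ \max_{i\in S}q_{ik},\qquad \rho=\max_k\rho_k,\qquad\lambda=\min_k\lambda_k.$$

For a sample in general position, $\rho_k$ is the $(d+1)$th smallest of the $q_{ik}$. By Lemma 1, $\delta^2\le\rho_k\lambda_k\le R^2$ and $q_{ik}\le1/w_{ik}$. A run is *degenerate* if $\lambda\to0$.

The letters $c,C$ denote positive constants that may change from line to line. Unless otherwise stated, they depend only on the sample, as do the constants in $O(\cdot)$.

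#### 2.2.2 Expansion of the parameters

By Lemma 1(b),

$$c\,p_k\rho_k^{1/2}e^{-q_{ik}/2}\le f_{ik}\le C\,p_k\rho_k^{d/2}e^{-q_{ik}/2}.\tag{3}$$

Let $t^-_{ik}$ be the conditional probabilities at the previous iteration. Then $p_k\ge t^-_{ik}/n$, $q_{ik}\le np_k/t_{ik}^-$ and $\det\Sigma_k\le R^{2d}$. Jensen's inequality gives $\sum_kt_{ik}^-\exp\{-np_k/(2t_{ik}^-)\}\ge e^{-n/2}$, so

$$(2\pi R^2)^{-d/2}\,n^{-1}e^{-n/2}\le f(x_i)\le(2\pi\lambda)^{-d/2}.\tag{4}$$

The ratio of two values $f(x_i)$ is therefore at most $\Gamma=ne^{n/2}(\kappa\rho)^{d/2}$. The weight $w_{ik}^+$ is proportional in $i$ to $e^{-q_{ik}/2}/f(x_i)$, and $\min_iq_{ik}\le d$. Hence

$$(n\Gamma)^{-1}e^{-q_{ik}/2}\le w_{ik}^+\le\Gamma e^{d/2}e^{-q_{ik}/2}.$$

The individuals with $q_{ik}\le\rho_k$ are spanning, and they satisfy $q^+_{ik}\le1/w^+_{ik}$. Thus $\rho_k^+\le n\Gamma e^{\rho_k/2}$. The individuals with $q_{ik}<\rho_k$ lie in a flat, so Lemma 1(b,d) gives $\rho_k^+\ge e^{\rho_k/2}/(\kappa n\Gamma e^{d/2})$. Setting

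$$E=n+d+4\ln n+2\ln\kappa+d\ln(\kappa\rho),$$

we obtain, for all $i$ and $k$,

$$|2\ln(1/w_{ik}^+)-q_{ik}|\le E,\tag{5}$$

$$|2\ln\rho_k^+-\rho_k|\le E.\tag{6}$$

Taking maxima shows that (6) also holds for $\rho$. Finally, (3) and (4), applied at an individual with $q_{ik}\le d$, give

$$p_k^+\ge c\,p_k\,\rho^{-d/2}.\tag{7}$$

#### 2.2.3 A threshold for degeneracy

**Theorem 1** *Let $\rho^*=n+5(d+2)\ln(n\kappa)$. Suppose that $\rho\ge\rho^*$ at some iteration $s\ge1$, which is the case if $\lambda\le\delta^2/\rho^*$. Then $\rho^+\ge2\rho$ from this iteration on, the run is degenerate, and the likelihood tends to infinity. Otherwise, $\lambda>\delta^2/\rho^*$ at all iterations $s\ge1$ and the likelihood stays bounded.*

**Proof** By (6), we have $\rho^+\ge2\rho$ as soon as

$$\rho\ge n+d+2\ln2+4\ln n+(d+2)\ln(\kappa\rho).$$

Since $\rho-(d+2)\ln\rho$ increases on $[\rho^*,\infty)$, it suffices to check this at $\rho^*$. Put $\Lambda=\ln(n\kappa)>2$. From $d+2\le3n/2$ we get $\rho^*\le n(1+7.5\Lambda)\le ne^{2\Lambda}$, so $\ln(\kappa\rho^*)\le3\Lambda$. Also $d+2\ln2+4\ln n\le2(d+2)\Lambda$, and the inequality follows.

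Thus $\rho\to\infty$, and $2\ln\rho^+\sim\rho$ by (6). Write $\rho^{(s)}$ for the value at iteration $s$. By (7), $\ln(1/p_k)$ at iteration $s$ is at most a constant plus $C\sum_{s'<s}\ln\rho^{(s')}$, and this sum is $O(\ln\rho^{(s-1)})$. Therefore

$$\ln(1/p_k)=o(\ln\rho)\quad\text{for all }k.\tag{8}$$

Take $k$ with $\rho_k=\rho$ and $i$ with $q_{ik}\le d$. By (3) and (8), $f(x_i)$ tends to infinity, and the other factors of the likelihood are bounded below by (4). The last assertion follows from $\rho\lambda\ge\delta^2$ and (4). ∎

For fixed $d$, the leading term $n$ of $\rho^*$ cannot be lowered. Put one individual at a vertex of a regular simplex and spread the others over the remaining $d$ vertices, so that $\kappa$ depends only on $d$. Any mixture whose components all equal the empirical Gaussian is then a fixed point with $\rho=n-1$.

#### 2.2.4 Domain of attraction of a given degenerate solution

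Given a number $\rho_0$, we call component $k$ *dominant* if

$$\rho_k\ge\rho_0,\qquad p_k\ge e^{-\rho_k/20},\qquad \rho_l\le\rho_k/(5d)\quad(l\neq k).$$

**Theorem 2** *There is $\rho_0$, depending only on the sample, with the following property. A dominant component $k$ stays dominant, and there is a flat $F$ such that $t_{ik}\to1$ if $x_i\in F$ and $t_{ik}\to0$ otherwise. Hence $p_k$, $\mu_k$ and $\Sigma_k$ converge to the proportion, mean and covariance matrix of the individuals in $F$. At any iteration where $k$ is dominant:*

*(i) if $w_{ik}^+\ge5/\rho$, then $x_i\in F$ and $f_{ik}^+\ge e^{\rho/11}$;*

*(ii) if a flat $F'$ satisfies $\sum_{x_i\notin F'}w_{ik}^+\le1/\{(d+3)\kappa\rho\}$, then $F\subset F'$.*

*Moreover, every flat is obtained in this way from a nonempty open set of starting points.*

**Proof** We take $\rho_0$ large enough for the inequalities below. Since $E=O(\ln\rho)$, (6) gives

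$$\ln\rho_k^+=\rho/2+O(\ln\rho),\qquad\ln\rho_l^+\le\rho/(10d)+O(\ln\rho)\quad(l\ne k).$$

Together with (7), this shows that $k$ stays dominant.

Suppose that $q_{ik}^+\le\rho/5$, which holds if $w^+_{ik}\ge5/\rho$. By (3) and (7),

$$\ln f_{ik}^+\ge-\frac\rho{20}+\frac\rho4-\frac\rho{10}-O(\ln\rho),\qquad\ln\sum_{l\ne k}f_{il}^+\le\frac\rho{20}+O(\ln\rho).$$

Thus $f^+_{ik}\ge e^{\rho/11}$ and $1-t_{ik}^+\le e^{-\rho/21}$. It follows that $w_{ik}^{++}\ge1/(2n)$ and $q_{ik}^{++}\le2n\le\rho^+/5$. So the supposition persists, and $t_{ik}\to1$.

Let $D$ be the set of individuals that satisfy the supposition at some iteration where $k$ is dominant. It is nonempty because $\min_iq^+_{ik}\le d$. Outside $D$, we have $t_{ik}\le n/q_{ik}^+\le5n/\rho\to0$. On $D$, the $q_{ik}$ are bounded. By Lemma 1(c), $D$ therefore contains all the individuals in its affine hull $F$. Also $F\ne\mathbb R^d$, because $\rho_k\to\infty$. This proves the convergence and (i).

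Under the hypothesis of (ii), Lemma 1(d) gives $q_{ik}^+\ge(d+3)\rho-1$ outside $F'$. Moreover $E^+=d\rho/2+O(\ln\rho)\le d\rho-1$. By (5),

$$\sum_{x_i\notin F'}w_{ik}^{++}\le ne^{-3\rho/2}\le\frac1{(d+3)\kappa\rho^+}.$$

The hypothesis persists, so $t_{ik}\to0$ outside $F'$. This proves (ii).

Now let $F$ be any flat, of codimension $m$, and let $H\supset F$ be a flat of codimension one. Fix $\mu_k\in F$, the proportions and the other components. In the rest of the proof, constants may depend on these choices. Define the starting matrix $\Sigma_k$ by

$$(x-\mu_k)^T\Sigma_k^{-1}(x-\mu_k)=\|x-\mu_k\|^2+a\operatorname{dist}(x,F)^2+b\operatorname{dist}(x,H)^2,\tag{9}$$

so that $\det\Sigma_k^{-1}=(1+a)^{m-1}(1+a+b)$.

Take $b=0$ and let $a\to\infty$. At the start, $t_{ik}\to1$ on $F$ and $e^{-Ca}\le t_{ik}\le e^{-ca}$ outside $F$. For $l\ne k$, we have $t_{il}\ge ca^{-d/2}$. By Lemma 1, at iteration 1,

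$$p_k\ge\tfrac1{2n},\quad q_{ik}\le2n\text{ on }F,\quad q_{ik}\ge e^{ca}\text{ outside }F,\quad e^{ca}\le\rho_k\le e^{Ca},\quad\rho_l\le Ca^{d/2}.\tag{10}$$

So $k$ is dominant. By (3), $t_{ik}\to1$ on $F$, and the hypothesis of (i) holds on $F$. By (5), $w_{ik}^+=o(1/\rho)$ outside $F$, and the hypothesis of (ii) holds with $F'=F$. For large $a$ all these conditions hold strictly, so they hold in a neighborhood of the starting point. ∎

Biernacki and Chrétien (2003) measure the distance to degeneracy by a vector of densities. For a flat $F$ and a component $k$, its analogue is (see also Ingrassia and Rocci 2011)

$$u=\big[\{1/f_{ik}\}_{x_i\in F},\ \{f_{ik}\}_{x_i\notin F}\big].$$

Their Theorem 1 states that $\|u^+\|=o(\|u\|)$ when $d=1$, in which case every flat is a hyperplane. The next theorem shows that this is the feature that matters.

**Theorem 3** *(i) There are $\epsilon,c>0$, depending only on the sample, with the following property. If $F$ is a hyperplane, $t_{ik}\ge1/2$ on $F$ and $\|u\|\le\epsilon$, then $\|u^+\|\le\exp(-c\|u\|^{-2/d})$.*

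*(ii) Suppose that $\dim F\le d-2$ and that the individuals outside $F$ are spanning. There is a sequence of runs along which, at iteration 1, $\|u\|\to0$, $t_{ik}\to1$ on $F$ and the other components have non-degenerate limits, and yet $\|u^+\|\to\infty$.*

**Proof** (i) On $F$, (3) gives $1/\|u\|\le C\rho_k^{d/2}e^{-q_{ik}/2}$. So $\rho_k\ge c\|u\|^{-2/d}$ is large, and $q_{ik}<\rho_k$ on $F$. Any $x_j\notin F$ forms a spanning set with the individuals of $F$, so $q_{jk}\ge\rho_k$. By (3) and (4), $w_{jk}^+\le2t_{jk}\le e^{-\rho_k/3}$. Lemma 1 then gives $\rho_k^+\ge ce^{\rho_k/3}$.

We also have $p_k^+\ge1/(2n)$ and $q_{ik}^+\le2n$ on $F$. As before, this forces $q_{jk}^+\ge\rho_k^+$ outside $F$. By (3), $\|u^+\|\le Ce^{-\rho_k/6}$, which proves (i).

(ii) Start from (9), and let constants depend on the choices made there. Let $x_j$ be an individual of $H\setminus F$ nearest to $F$, and put $\alpha=\operatorname{dist}(x_j,F)^2$. Let $a\to\infty$ with $0\le b\le e^{\alpha a/2}$. At the start, $f_{ik}\ge ca^{1/2}$ on $F$. Outside $F$,

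$$f_{ik}\le Ca^{d/2}(1+b)^{1/2}\exp\{-a\operatorname{dist}(x_i,F)^2/2-b\operatorname{dist}(x_i,H)^2/2\}\to0,$$

uniformly in $b$. Hence, for $l\ne k$, $t_{il}$ tends to zero on $F$ and to a positive limit outside $F$. At iteration 1, and uniformly in $b$, the other components therefore have non-degenerate limits, $\rho_k\to\infty$, and $k$ is dominant. On $F$ we have $q_{ik}\le2n$, so $f_{ik}\to\infty$ and $t_{ik}\to1$.

Consider the continuous function $\chi(b)=\rho^{1/2}\max_{x_i\notin F}f_{ik}$, evaluated at iteration 1. By (3) and (10), $\chi(0)\to0$.

For $b=e^{\alpha a/2}$, the start satisfies $t_{jk}\ge cb^{-1/2}$, and $t_{ik}\le e^{-cb}$ outside $H$. At iteration 1, Lemma 1 gives $q_{jk}\le Cb^{1/2}$ and $\rho\ge e^{cb}$. So $\chi(b)\to\infty$ by (3).

For large $a$, we can thus choose $b$ with $\chi(b)=1$. Then $\|u\|\to0$, and some $x_i\notin F$ has $w_{ik}^+\ge t_{ik}/n\ge c\rho^{-1/2}\ge5/\rho$. By Theorem 2(i), $f_{ik}^+\ge e^{\rho/11}\to\infty$. ∎

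Part (ii) applies to collapse on a single individual for every sample in general position with $d\ge2$ and $n\ge d+2$. By Theorem 2, it is not enough for the weights outside $F$ to be small. They must be at most of the order of the smallest eigenvalue.

### 2.3 Speed towards degeneracy

Let $G$ be a flat of codimension $m$. Choose orthonormal coordinates with origin in $G$, such that $G$ is the set where the last $m$ coordinates vanish. Let $z_j\in\mathbb R^m$ be the last $m$ coordinates of $x_j$. We call a positive definite matrix $A$ *tight* for $G$ if there are numbers $\gamma_j\ge0$ such that

$$A=\sum_{x_j\notin G}\gamma_jz_jz_j^T,\qquad z_j^TA^{-1}z_j\ge1\ \text{ for all }x_j\notin G,\ \text{ with equality if }\gamma_j>0.\tag{11}$$

The *contact set* $J$ consists of all the $j$ for which equality holds. The *half-width* $h$ is the square root of the smallest eigenvalue of $A$.

Conditions (11) include those of John (1948), known in design theory through Kiefer and Wolfowitz (1960). They say that $\{z^TA^{-1}z\le1\}$ is the centered ellipsoid of least volume containing its contact points, and that its interior contains no nonzero $z_j$. By Lemma 2, a sample has finitely many tight matrices. A hyperplane has exactly one, and its half-width is the distance to the nearest individual outside the hyperplane.

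From now on, limits are taken along a run, and constants may depend on the run and on $K$. We write $\rho^{o(1)}$ for any quantity whose norm is $O(\rho^\epsilon)$ for every $\epsilon>0$.

**Theorem 4** *Every degenerate run has a nonempty set of leading components with the following properties.*

*(i) If $l$ is not leading, then $\ln\lambda_l/\ln\lambda\to0$.*

*(ii) If $k$ is leading, there are a flat $G_k$, of codimension $m_k$, and a matrix tight for $G_k$, of half-width $h_k$, such that $\rho\lambda_k\to h_k^2$ and $\lambda_k\ln(1/\lambda_k^+)\to h_k^2/2$. Exactly $m_k$ eigenvalues of $\Sigma_k$ are of the order of $\lambda$, and the inverses of the others are $\rho^{o(1)}$.*

*Consequently, if $h$ is the smallest of the $h_k$,*

$$\lambda^+=\exp\Big(-\frac{h^2+o(1)}{2\lambda}\Big).$$

**Proof** *Separation of scales.* Let $a$ denote one of the sequences $\rho_k$ or $q_{ik}$. By (5) and (6), $a^+\le e^{(a+E)/2}$ and $\rho^+\ge e^{(\rho-E)/2}$. Hence

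$$a^+/\rho^+\le\exp\{E-(\rho-a)/2\}.$$

Suppose that $a<\rho-2E-2$ at a late enough iteration. Then $a^+\le\rho^+/e$, so the supposition persists and $a\le\rho/e$ from then on. The last display now gives $a=o(\rho)$. In turn, $\ln a^+\le(a+E)/2=o(\ln\rho^+)$. Therefore

$$\text{either}\quad a\ge\rho-O(\ln\rho)\quad\text{or}\quad a=\rho^{o(1)}.$$

Call $k$ *leading* if $\rho_k$ satisfies the first alternative. Some $k$ attains the maximum $\rho$ infinitely often, so leading components exist. The second alternative gives (i).

Fix a leading component and omit its index. Call $x_i$ *inner* if $q_i=\rho^{o(1)}$, and *outer* otherwise. Inner individuals exist, since $\min_iq_i\le d$. They are not spanning, since the component is leading. Let $G$ be their affine hull and $m$ its codimension. By Lemma 1(c), all individuals in $G$ are inner. For inner $i$, (5) gives $1/w_i=\rho^{o(1)}$. For outer $j$, we have $w_j\le1/q_j=O(1/\rho)$.

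*Inversion of the moment matrix.* Use the coordinates attached to $G$, and put

$$\gamma_j=\rho w_j,\qquad A=\sum_{j\text{ outer}}\gamma_jz_jz_j^T,\qquad r_j=z_j^TA^{-1}z_j.$$

The $\gamma_j$ and $A$ are bounded. A second moment is at least the corresponding variance, so the eigenvalues of $A$ are at least $\rho\lambda_k\ge\delta^2$.

Split the matrix $M$ of Lemma 1 into blocks, the second block corresponding to $z$. The inner individuals affinely span $G$, so $M_{11}^{-1}=\rho^{o(1)}$. Also $M_{12}=O(1/\rho)$ and $M_{22}=A/\rho$. The Schur complement of $M_{11}$ is $A/\rho+\rho^{-2}\rho^{o(1)}$, and block inversion gives

$$M^{-1}=\rho\begin{pmatrix}0&0\\0&A^{-1}\end{pmatrix}+\rho^{o(1)}.\tag{12}$$

In particular $q_j=\rho r_j+\rho^{o(1)}$ for outer $j$.

Put $\epsilon=\rho^{-1/2}$. At late iterations, $r_j\ge1-\epsilon$ for all outer $j$. By (5) and (6), $\gamma_j^+\le\exp\{E-(q_j-\rho)/2\}$, and this is at most $\epsilon$ when $r_j>1+\epsilon$. Thus

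$$r_j\ge1-\epsilon,\qquad\gamma_j^+|r_j-1|=O(\epsilon).\tag{13}$$

*Convergence of $A$.* At every iteration, $\sum_j\gamma_jr_j=\operatorname{tr}(A^{-1}A)=m$. The first part of (13), used at the next iteration, gives $\sum_j\gamma_j^+\le m+O(\epsilon)$. The second part then gives

$$\operatorname{tr}(A^{-1}A^+)=\sum_j\gamma_j^+r_j\le m+O(\epsilon).$$

If $\nu_1,\dots,\nu_m$ are the eigenvalues of $A^{-1}A^+$, it follows that

$$0\le\sum_{i=1}^m(\nu_i-1-\ln\nu_i)\le\ln\det A-\ln\det A^++O(\epsilon).$$

The right side has bounded partial sums along the run, because $\ln\det A$ is bounded and $\epsilon$ is summable. Hence each $\nu_i\to1$, and $A^+-A\to0$.

Take a subsequence along which $A$ and the $\gamma_j^+$ converge. Then $A^+=\sum_j\gamma_j^+z_jz_j^T$ has the same limit as $A$, and (13) shows that this limit is tight. By Lemma 2, $A$ has finitely many cluster values. Since it is bounded and its increments tend to zero, it converges to a tight matrix.

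The matrix $\Sigma_k^{-1}$ is the lower right $d\times d$ block of $M^{-1}$. So (12) gives $\rho\lambda_k\to h_k^2$ and the assertion on the eigenvalues. Finally, $\ln(1/\lambda_k^+)=\ln\rho^++O(1)\sim\rho/2$. This proves (ii). The last assertion follows in the same way from $\rho\lambda\to h^2$. ∎

### 2.4 Almost every starting point

Theorem 4 allows several leading components, and flats $G_k$ of any codimension. We now show that both situations are exceptional.

**Theorem 5** *(i) For Lebesgue-almost every starting point, the run either is not degenerate or has exactly one leading component $k$. This component is eventually dominant. It therefore converges to the empirical Gaussian of the individuals in a flat $F\subset G_k$, and $t_{il}\to0$ on $F$ for all $l\ne k$.*

*(ii) If $(x_1,\dots,x_n)$ has a density, the following holds with probability one. For almost every starting point whose run is degenerate, $G_k$ is a hyperplane, and $h$ is its distance to the nearest individual outside it.*

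**Proof** A unique leading component is eventually dominant, by Theorem 4(i) and (8). Theorem 2 then applies. The individuals of $F$ have bounded $q_{ik}$, so they are inner and $F\subset G_k$.

It remains to show that the starting point belongs to the null set of Lemma 4 in each of the following cases.

- Case A: there are two leading components $k\ne l$.
- Case B: the sample has the property of Lemma 2(b), and a leading component $k$ has $m_k\ge2$.

*Linearization.* Let $\partial$ denote the derivative with respect to the starting point in a fixed direction, to be chosen later. Put $v_{ik}=\partial\ln w_{ik}$. Let $N$ be the largest of all the $|v_{ik}|$ and $|\partial\ln p_k|$.

For each component, in the notation of Lemma 1, the matrix

$$P_{ji}=\frac{w_i\,(y_j^TM^{-1}y_i)^2}{1+q_j}$$

is stochastic. From $\partial M=\sum_iw_iv_iy_iy_i^T$ we get $\partial q_j=-(1+q_j)(Pv)_j$ and $|\partial\ln\det\Sigma|\le(d+1)N$. Therefore

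$$\partial\ln f_{jk}=\tfrac12(1+q_{jk})(P_kv_k)_j+O(N).$$

By (5) and $w_{jk}^+\le1$, the quantities $w_{jk}^+(1+q_{jk})$ are $O(\ln\rho)$, and so are the $t_{jk}(1+q_{jk})$. Hence both

$$\partial\ln f(x_j)=\sum_kt_{jk}\,\partial\ln f_{jk}\qquad\text{and}\qquad\partial\ln p_k^+=\sum_jw_{jk}^+\,\partial\ln t_{jk}$$

are $O(N\ln\rho)$. Since $q_{jk}\le\kappa\rho$, we obtain

$$v_{jk}^+=\tfrac12(1+q_{jk})(P_kv_k)_j+O(N\ln\rho),\qquad N^+\le C\rho N.\tag{14}$$

Consider a leading component. Let $J$ be the contact set of the limit of $A$, and let $j\in J$, so that $q_j\sim\rho$. If $i$ is inner, (12) gives $P_{ji}=\rho^{-1}\rho^{o(1)}$. If $i$ is outer and not in $J$, then $r_i$ has a limit $r>1$. By (5), $\ln(1/w_i)/\ln\rho\to r$, so $P_{ji}\le w_i(1+q_i)=\rho^{1-r}\rho^{o(1)}$.

Let $\tilde P$ be the restriction of $P$ to $J\times J$, with rows rescaled to have sum one. For some $\eta\in(0,1)$, (14) becomes

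$$v_j^+=\tfrac12(1+q_j)(\tilde Pv)_j+O(\rho^{1-\eta}N),\qquad j\in J.\tag{15}$$

*An expanding quantity.* In each case we define a quantity $\Delta$ such that, at late iterations, $\Delta\ge0$ implies

$$\Delta^+\ge c\rho\Delta-C\rho^{1-\eta}N.\tag{16}$$

We also select at each iteration a logarithm $g$ of a ratio of two weights, which stays bounded and satisfies $\partial g\ge\Delta$ when $\Delta\ge0$.

In Case A, let $J_k$ and $J_l$ be the two contact sets, and put

$$\Delta=\min\Big(\min_{j\in J_k}v_{jk},\ -\max_{j\in J_l}v_{jl}\Big).$$

Since $\tilde P$ is stochastic, (15) gives (16). For each of the two components, $A$ is bounded below and $\gamma_i\to0$ for outer $i$ not in the contact set. So the largest weight on each contact set has exact order $1/\rho$. We take $g=\ln(w_{ik}/w_{jl})$, formed with these two largest weights.

In Case B, put $\Delta=\max_Jv-\min_Jv$. The set $J$ has at least $m_k\ge2$ elements. By Lemma 2(b) and the convergence of $A$, each $\gamma_j$ with $j\in J$ has a positive limit. Then (5) and (6) give $q_j=\rho+O(\ln\rho)$ on $J$, so the factor $1+q_j$ in (15) may be replaced by $\rho$.

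By (12), $\tilde P_{ji}$ has the same limit as $\gamma_i(z_j^TA^{-1}z_i)^2$. This limit is the Gram matrix of the linearly independent matrices $A^{-1/2}z_jz_j^TA^{-1/2}$, multiplied by a positive diagonal matrix. So $\tilde P^{-1}$ is bounded at late iterations. As $\tilde P$ fixes constant vectors, the range $\max-\min$ of $\tilde Pv$ is at least $c\Delta$. This gives (16). We take $g=\ln(w_{ik}/w_{jk})$, where $i$ and $j$ attain the maximum and the minimum of $v$ on $J$.

*Choice of the direction.* In Case A, let $\psi_k=\operatorname{dist}(\cdot,G_k)^2$ and $\psi_l=-\operatorname{dist}(\cdot,G_l)^2$. In Case B, let $\psi_k$ be a linear function of $z$ that is not constant on the contact points, which are distinct. Let all the other polynomials $\psi_1,\dots,\psi_K$ be zero.

For a large $s_0$, take the direction that Lemma 3 provides at iteration $s_0-1$. For a leading component, $t_{ik}$ and $w_{ik}$ tend to zero outside $G_k$, and $\psi_k$ vanishes on $G_k$. So at iteration $s_0$, for every component $k'$, we have $\partial\ln p_{k'}=o(1)$ and $v_{ik'}=\psi_{k'}(x_i)+o(1)$ as $s_0\to\infty$. Thus $\Delta\ge c_0>0$ and $N\le C_0$ at iteration $s_0$, with $c_0$ and $C_0$ independent of $s_0$.

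Fix constants $c$ and $C$ valid in (14) and (16). They depend neither on the direction nor on $s_0$. Since $\rho^+/\rho\to\infty$, we can fix $s_0$ so large that

$$(\rho^{(s)})^\eta\ge(C_0/c_0)(2C/c)^{s-s_0+1}\quad\text{for all }s\ge s_0.$$

Put $\Pi_s=\prod_{s_0\le s'<s}\rho^{(s')}$. By induction from (14) and (16),

$$N^{(s)}\le C_0C^{s-s_0}\Pi_s,\qquad\Delta^{(s)}\ge c_0(c/2)^{s-s_0}\Pi_s.$$

By Theorem 1 and (6), $\rho^{(s)}$ grows at least doubly exponentially, so $e^{-s^3}\Delta^{(s)}\to\infty$. At iteration $s$, the function $g$ thus has a bounded value, while its derivative in a fixed direction divided by $e^{s^3}$ tends to infinity. The starting point therefore lies in the null set of Lemma 4. ∎

## 3 Discussion

Degeneracy is usually prevented by constraining the variances (Hathaway 1985), by penalizing the likelihood (Chen and Tan 2009), or by limiting the change of the eigenvalues between iterations (Ingrassia and Rocci 2011). Biernacki and Chrétien (2003) argued for simply restarting EM. Theorem 1 supports this practice in every dimension: the test $\rho\ge\rho^*$ rejects exactly the runs whose likelihood would diverge. Any positive lower bound on $\delta$ may be used in the test. The exact value of $\delta$ can be very small and costly to compute.

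Theorem 5 answers their question about several components degenerating at one individual, as far as the leading component is concerned. Outside a null set of starting points, this component eventually takes the individuals of its limit flat entirely. For a sample with a density, the collapse is also almost surely very anisotropic. Even when the component converges to a single point, only one of its eigenvalues is of the order of $\lambda$, and the others exceed every fixed positive power of $\lambda$. The spherical collapse of Section 2.1 relies on symmetry.

Several questions remain. We do not prove that the non-leading components converge, nor that the individual parameters converge when there are several leading components. We do not know whether every tight matrix occurs in some run, or whether Theorem 5(ii) holds for every sample. All the results concern exact arithmetic, and gradient and Newton methods are not covered.

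## Appendix

**Lemma 1** *Consider a component $k$ at the current iteration, and omit its index from $w_i$, $q_i$, $\mu$ and $\Sigma$. Let $y_i=(1,x_i^T)^T$ and $M=\sum_iw_iy_iy_i^T$.*

*(a) We have $\det M=\det\Sigma$, and $\Sigma^{-1}$ is the lower right block of $M^{-1}$. Moreover $1+q_i=y_i^TM^{-1}y_i\le1/w_i$ and $\sum_iw_iq_i=d$.*

*(b) The eigenvalues of $\Sigma$ are at most $R^2$, and $\delta^2/\lambda_k\le\rho_k\le\max_iq_i\le R^2/\lambda_k$.*

*(c) If $x_j$ is in the affine hull of $\{x_i\}_{i\in I}$, then $1+q_j\le C\max_{i\in I}(1+q_i)$.*

*(d) Let $F$ be a flat and $W=\sum_{x_i\notin F}w_i$. Then $\lambda_k\le R^2W$, and $1+q_j\ge1/(\kappa W)$ for $x_j\notin F$.*

**Proof** The identities in (a) follow from block inversion and from $\operatorname{tr}(\Sigma^{-1}\Sigma)=d$. The inequality follows from $M\succeq w_iy_iy_i^T$.

For (b), $\mu$ lies in the convex hull of the sample, so $\|x_i-\mu\|\le R$. This gives the upper bounds. If $e$ is a unit eigenvector for $\lambda_k$, each spanning set contains an $x_i$ with $|e^T(x_i-\mu)|\ge\delta$, and then $q_i\ge\delta^2/\lambda_k$.

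For (c), $y_j$ is a linear combination of the $y_i$ with coefficients fixed by the sample, and $(y^TM^{-1}y)^{1/2}$ is a norm.

For (d), choose an affine basis of $\mathbb R^d$, made of individuals, that contains $x_j$ and an affine basis of $F$. Let $\psi$ be the signed distance to the hyperplane through the basis points other than $x_j$. Then $\psi$ vanishes on $F$, $|\psi(x_i)|\le R$ for all $i$, and $|\psi(x_j)|\ge\delta$. Hence $\lambda_k\le\sum_iw_i\psi(x_i)^2\le R^2W$. By the Cauchy–Schwarz inequality, $\delta^2\le(1+q_j)\sum_iw_i\psi(x_i)^2$. ∎

**Lemma 2** *(a) Each flat has finitely many tight matrices.*

*(b) If the sample has a density, the following holds with probability one. For every flat and every tight matrix, the matrices $z_jz_j^T$, $j\in J$, are linearly independent, and the coefficients $\gamma_j$, $j\in J$, in (11) are positive.*

**Proof** Let $A$ and $A'$ be positive definite, nonnegative combinations of the $z_jz_j^T$, $j\in S$. Suppose that $z_j^TA^{-1}z_j=z_j^TA'^{-1}z_j=1$ on $S$. Then $\operatorname{tr}(A^{-1}A')=\sum_j\gamma_j'=\operatorname{tr}(A'^{-1}A')=m$, and likewise $\operatorname{tr}(A'^{-1}A)=m$. The eigenvalues of $A^{-1}A'$ thus satisfy $\sum_i(\nu_i+1/\nu_i)=2m$, so $A=A'$. A tight matrix is therefore determined by its contact set, which proves (a).

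By Carathéodory's theorem, a tight matrix is a combination with positive coefficients of linearly independent $z_jz_j^T$, with $j$ in some $S\subset J$. Let $I$ index an affine basis of the flat. By the uniqueness just proved, the surface $\{z^TA^{-1}z=1\}\subset\mathbb R^d$ is determined by the individuals in $I\cup S$. It has measure zero. So, for fixed $I$, $S$ and $j\notin I\cup S$, it contains $x_j$ with probability zero. There are finitely many such choices, and hence $J=S$ almost surely. ∎

The next lemma rests on the factorization of the Jacobian of EM through the complete and the missing information (Dempster et al. 1977). Invertibility of an iteration map is a familiar tool for statements about almost every starting point; see Jin et al. (2016) for first-order EM.

**Lemma 3** *Let $s\ge0$, and let $\psi_1,\dots,\psi_K$ be polynomials of degree at most two. At any starting point, there is a direction for which, at iteration $s$,*

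$$\partial\ln t_{ik}=\psi_k(x_i)-\sum_lt_{il}\psi_l(x_i)\quad\text{for all }i,k.\tag{17}$$

**Proof** Let $\mathcal V$ be the space of arrays $(\psi_k(x_i))_{i,k}$ given by such polynomials, modulo those that do not depend on $k$. The class $\xi\in\mathcal V$ of $(\ln f_{ik})$ determines the $t_{ik}$, and a variation $(\psi_k)$ of $\xi$ produces (17). So it suffices to show that the class at iteration $s$ is a submersion of the starting point.

This holds for $s=0$. Indeed, $(p,\mu,\Sigma)\mapsto\ln\{p\,\phi(\cdot|\mu,\Sigma)\}$ is a diffeomorphism onto an open set of quadratic polynomials, and a common rescaling of the proportions does not change $\xi$.

EM defines a smooth map $\xi\mapsto\xi^+$ of $\mathcal V$ into itself. It remains to show that its differential is injective. Put $f_k^+=p_k^+\phi(\cdot|\mu_k^+,\Sigma_k^+)$. Let $(\psi_k)$ be a variation of $\xi$, and let $\psi_k^+=\partial\ln f_k^+$, a polynomial of degree at most two. For every such polynomial $\psi$, (2) gives $\int\psi f_k^+=n^{-1}\sum_it_{ik}\psi(x_i)$. Differentiating,

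$$\int\psi\,\psi_k^+f_k^+=\frac1n\sum_i(\partial t_{ik})\,\psi(x_i).\tag{18}$$

Suppose that $\psi_k^+(x_i)$ does not depend on $k$. Take $\psi=\psi_k^+$ in (18) and sum over $k$. The right side vanishes because $\sum_k\partial t_{ik}=0$, so every $\psi_k^+$ is zero. Now take $\psi=\psi_k$ and sum over $k$. By (17),

$$\sum_{i,k}t_{ik}\Big(\psi_k(x_i)-\sum_lt_{il}\psi_l(x_i)\Big)^2=0.$$

So $\psi_k(x_i)$ does not depend on $k$, and the variation is zero in $\mathcal V$. ∎

The last lemma uses the one-variable case of a theorem of Khovanskii (1991); see Gabrielov and Vorobjov (2004). Let $\varphi_1,\dots,\varphi_r$ be analytic functions of $\tau$ on an open interval. Suppose that each $\varphi_i'$ is a polynomial of degree at most $\alpha$ in $\tau,\varphi_1,\dots,\varphi_i$. Then a polynomial of degree $\beta$ in $\tau,\varphi_1,\dots,\varphi_r$ has at most $2^{r(r-1)/2}\beta(\alpha+\beta)^r$ simple zeros. Applying this bound to the successive steps of a computation is an idea used by Karpinski and Macintyre (1997).

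**Lemma 4** *Outside a null set of starting points, the following holds for all large $s$ and all $i,j,k,l$. Let $g=\ln(w_{ik}/w_{jl})$ at iteration $s$, regarded as a function of the starting point. If $|g|\le s$, then all partial derivatives of $g$ are at most $e^{s^3}$ in absolute value.*

**Proof** Identify $\Theta$ with an open subset of a Euclidean space, and fix a bounded open box contained in it. Restrict $g$ to a segment of the box parallel to an axis, with coordinate $\tau$.

Then $g$ is computed from $\tau$ and constants by $r\le Cs$ operations, where $C$ depends only on $n$, $d$ and $K$. Each operation is a sum, a product, an exponential, the reciprocal of a nonvanishing function, or the logarithm of a positive function whose reciprocal has already been computed. The successive results form a chain as above. Each operation raises the degree of the derivatives by at most two, so $\alpha\le2r$.

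Hence, for every real $y$, the function $g-y$ has at most $e^{Cs^2}$ simple zeros on the segment. By change of variables,

$$\int_{\{|g|\le s\}}|g'(\tau)|\,d\tau\le2s\,e^{Cs^2}.$$

By Markov's inequality and Fubini's theorem, the points of the box where the conclusion fails at iteration $s$ have measure $O(s\,e^{Cs^2-s^3})$. This is summable in $s$. The Borel–Cantelli lemma and a countable cover of $\Theta$ by boxes complete the proof. ∎

## References

Biernacki, C., and Chrétien, S. (2003). Degeneracy in the maximum likelihood estimation of univariate Gaussian mixtures with EM, *Statistics and Probability Letters*, **61**, 373–382.

Chen, J., and Tan, X. (2009). Inference for multivariate normal mixtures, *Journal of Multivariate Analysis*, **100**, 1367–1383.

Day, N.E. (1969). Estimating the components of a mixture of normal distributions, *Biometrika*, **56**, 463–474.

Dempster, A.P., Laird, N.M., and Rubin, D.B. (1977). Maximum likelihood from incomplete data via the EM algorithm (with discussion), *Journal of the Royal Statistical Society B*, **39**, 1–38.

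Gabrielov, A., and Vorobjov, N. (2004). Complexity of computations with Pfaffian and Noetherian functions, in *Normal Forms, Bifurcations and Finiteness Problems in Differential Equations*, Dordrecht: Kluwer, 211–250.

Hathaway, R.J. (1985). A constrained formulation of maximum-likelihood estimation for normal mixture distributions, *Annals of Statistics*, **13**, 795–800.

Ingrassia, S., and Rocci, R. (2011). Degeneracy of the EM algorithm for the MLE of multivariate Gaussian mixtures and dynamic constraints, *Computational Statistics and Data Analysis*, **55**, 1715–1725.

Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M.J., and Jordan, M.I. (2016). Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences, *Advances in Neural Information Processing Systems*, **29**.

John, F. (1948). Extremum problems with inequalities as subsidiary conditions, in *Studies and Essays Presented to R. Courant on his 60th Birthday*, New York: Interscience, 187–204.

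Karpinski, M., and Macintyre, A. (1997). Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks, *Journal of Computer and System Sciences*, **54**, 169–176.

Khovanskii, A.G. (1991). *Fewnomials.* Providence: American Mathematical Society.

Kiefer, J., and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters, *Annals of Mathematical Statistics*, **27**, 887–906.

Kiefer, J., and Wolfowitz, J. (1960). The equivalence of two extremum problems, *Canadian Journal of Mathematics*, **12**, 363–366.

McLachlan, G.J., and Peel, D. (2000). *Finite Mixture Models.* New York: Wiley.
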